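# Boosting and hard-core set constructions for functions with arbitrary range

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the hard-core lemma from boolean functions to all functions $f:\{0,1\}^n\to\{0,1\}^\ell$, with optimal density and a multiplicative loss in circuit size that does not depend on $\ell$. If $f$ is $\varepsilon$-hard, its inputs can be turned into multiple-choice questions on which blind guessing errs with probability exactly $\varepsilon$. Smaller circuits that see the choices beat blind guessing by at most $\gamma$. The loss is $O(\log(e/\varepsilon)/\gamma^2)$, as in Kale's construction for $\ell=1$. The proof replaces the majority vote of boosting by a runoff election.

## 1 Boosting and Hard-Core sets beyond boolean functions

A hard-core lemma explains the mild hardness of a function by its extreme hardness on part of the domain. If every small circuit errs on an $\varepsilon$ fraction of the inputs of a boolean function, then on some dense set of inputs, somewhat smaller circuits have advantage at most $\gamma$ over a coin toss.

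The lemma is due to Impagliazzo [9]. Klivans and Servedio [11] used boosting to reduce the loss in circuit size to a factor $O(\log(1/\varepsilon)/\gamma^2)$. Kale [10] obtained this loss, with density $\varepsilon$, from a single smooth boosting algorithm. Holenstein [7] reached the optimal density $2\varepsilon$, and Barak, Hardt and Kale [1] combined that density with the smaller loss. The loss is optimal for black-box proofs [13], and its dependence on $\gamma$ is optimal unconditionally [2, 12].

All of these results concern one output bit. For $\ell$ output bits, the role of the lemma is played by pseudoentropy characterizations [15, 16, 4, 8, 14], which lose a factor at least polynomial in $2^\ell$. Gopalan, Prabhakaran and Tankala [6] recently gave several multiclass hard-core lemmas, for tests that assign a score to each of the $2^\ell$ labels. These results are therefore suited to short outputs.

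We remove the restriction on the range. With a uniform input $x$ we associate a random *menu* $M$ containing $f(x)$. It is either a list of $O(1/\gamma)$ labels or the whole range. For every $\varepsilon$-hard $f$, we construct menus such that

$$\mathbb E\Big[1-\frac1{|M|}\Big]=\varepsilon,\qquad \Pr\big[C(x,M)=f(x)\,\big|\,|M|>1\big]\le \mathbb E\Big[\frac1{|M|}\,\Big|\,|M|>1\Big]+\gamma$$

for all smaller circuits $C$ (Theorem 3). When $\ell=1$, the event $M=\{0,1\}$ has probability $2\varepsilon$ and is the usual hard core. Compared with Kale's theorem, (a) the range is arbitrary, (b) the density is optimal, and (c) the factor lost in size is still $O(\log(e/\varepsilon)/\gamma^2)$. The output length enters only through an additive bookkeeping term, linear in $\ell$. A variant (Theorem 4) makes $f(x)$ indistinguishable from a random member of its list.

The difficulty is that a circuit's answers on different menus need not agree with any ranking of the labels. We must choose the menus adaptively, and all of them together may use only a constant times as many circuits as one boolean majority vote.

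Several ingredients come from earlier work. The minimax argument is Nisan's (see [9]), and our dual program extends the hinge-loss formulation described in [6]. Our final lottery extends Holenstein's randomized threshold [7]. Giving a weak learner a list as a hint, and shortening the list repeatedly, is an idea of Brukhim, Daniely, Mansour and Moran [3]. The schedule of halving stages is in the spirit of median elimination [5].

The core of the argument is a game about one unknown label $y$ in a finite set $Y$, where $|Y|\ge2$. Fix $K=2^r$ with $r\ge1$. A *list* is a nonempty subset of $Y$ with at most $K$ elements. A *menu* is a list or $Y$ itself. If $|Y|>K$, we call $Y$ the *open* menu. In each round we present a menu and receive a label as the answer.

Fix positive *tolerances* $\gamma_0,\dots,\gamma_r$ with

$$\gamma_0=2/K,\qquad 2^i\gamma_i\le2\quad(1\le i\le r).$$

For a list with $2^{i-1}<|M|\le2^i$, where $i\ge1$, put $\gamma_M=\gamma_i$. For the open menu put $\gamma_M=\gamma_0$. The proof of the next theorem is in Appendix A.

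**Theorem 1.** *Let $\tau>1$, and let $\varepsilon_0,\dots,\varepsilon_r>0$ have sum at most $\varepsilon<1$. Put*

$$N_0=\Big\lceil 6K\ln\frac e{\varepsilon_0}\Big\rceil,\qquad N_i=\Big\lceil\frac{1024}{2^i\gamma_i^2}\ln\frac e{\varepsilon_i}\Big\rceil\quad(1\le i\le r),\qquad T=\sum_{i=0}^rN_i.$$

*A randomized algorithm,* `Runoff`*, presents at most $T$ menus, none of them singletons, and has the following property for all $y\in Y$ and $d\ge0$. Suppose that whenever it presents a menu $M\ni y$, the answer is $y$ with probability at least*

$$\frac1{|M|}+\gamma_M\Big(\tau\Big(1-\frac1{|M|}\Big)-d\Big),\tag{1}$$

*conditioned on the past. Then its output differs from $y$ with probability at most $(d+\varepsilon)/(\tau-1)$.*

The algorithm is not told $d$. The linear dependence of its error on $d$ is what will give the optimal density.

## 2 Smooth Boosting with Menus

Let $S\subseteq X\times Y$ be a finite sample. A *menu scheme* is a distribution $\mathbf p$ on triples $(x,y,M)$, where $(x,y)$ is uniform on $S$ and $M$ is a menu containing $y$. Its *guessing error* is $\mathbb E[1-1/|M|]$.

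A singleton menu gives the label away, so only the event $|M|>1$ matters to a learner. If the guessing error is $\varepsilon$, then

$$\varepsilon\le\Pr[|M|>1]\le2\varepsilon.\tag{2}$$

Conditioned on this event, the distribution of examples is thus *$\varepsilon$-smooth*: no example has probability above $1/(\varepsilon|S|)$. For two labels it is $2\varepsilon$-smooth.

A *hypothesis* is a function $h(x,M)$ with values in $Y$. We measure its advantage in units of the tolerances:

$$\operatorname{adv}(\mathbf p,h)=\mathbb E\left[\frac{\mathbf 1[h(x,M)=y]-1/|M|}{\gamma_M}\right],$$

where singleton menus contribute zero.

**Theorem 2.** *Let $0<\varepsilon\le1-1/|Y|$, let $T$ be as in Theorem 1, and let $\mathcal C$ be a finite class of hypotheses. Suppose that for every scheme $\mathbf p$ with guessing error $\varepsilon$, some $h\in\mathcal C$ has $\operatorname{adv}(\mathbf p,h)>2\varepsilon$.*

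*Then we can fix $\tau$, the coins of* `Runoff`*, and one hypothesis from $\mathcal C$ to answer in each of its $T$ rounds, so that the resulting classifier errs on less than an $\varepsilon$ fraction of $S$.*

PROOF: The schemes with guessing error $\varepsilon$ form a polytope $\mathcal P$. It is nonempty, since we may mix the menus $\{y\}$ and $Y$. By the minimax theorem, there is a distribution $\nu$ on $\mathcal C$ with

$$\min_{\mathbf p\in\mathcal P}\ \mathbb E_{h\sim\nu}\operatorname{adv}(\mathbf p,h)>2\varepsilon.$$

Put $\phi(x,y,M)=(\Pr_{h\sim\nu}[h(x,M)=y]-1/|M|)/\gamma_M$, with $\phi=0$ on singletons. Linear programming duality gives a multiplier $\tau\in\mathbb R$ for the constraint on the guessing error, such that *every* scheme satisfies

$$\mathbb E\Big[\phi(x,y,M)-\tau\Big(1-\frac1{|M|}\Big)\Big]+\tau\varepsilon>2\varepsilon.\tag{3}$$

Define

$$d(x,y)=\max_{M\ni y}\Big[\tau\Big(1-\frac1{|M|}\Big)-\phi(x,y,M)\Big].$$

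The singleton menu shows that $d(x,y)\ge0$. Apply (3) to the scheme that always picks a maximizing menu. This gives

$$\mathbb E[d(x,y)]<(\tau-2)\varepsilon,$$

and in particular $\tau>2$.

Now run `Runoff` with this $\tau$, answering each round with an independent $h\sim\nu$. On the example $(x,y)$, condition (1) holds with $d=d(x,y)$. By Theorem 1, the expected error over $S$ is at most

$$\frac{\mathbb E[d(x,y)]+\varepsilon}{\tau-1}<\varepsilon.$$

Some choice of hypotheses and coins does at least as well as the average. □

The main case is that of equal tolerances, $\gamma_i=2/K$ for all $i$. Taking $\varepsilon_i=\varepsilon2^{-i-1}$ gives

$$T=O\Big(K\ln\frac e\varepsilon+K^2\sum_{i=1}^r\frac{\ln(e/\varepsilon)+i}{2^i}\Big)=O\Big(K^2\ln\frac e\varepsilon\Big),\qquad \sum_{i=0}^r2^iN_i=O(T\log^2T).\tag{4}$$

So advantage $\gamma=\Theta(1/K)$ leads to a classifier that evaluates $O(\log(e/\varepsilon)/\gamma^2)$ hypotheses, each at most once, however many labels there are.

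For comparison, the booster of [3] uses $\widetilde O(1/\gamma^3)$ weak hypotheses and has no smoothness guarantee. The settings differ. Its weak learner sees lists of one length per call and its training is efficient, while Theorem 2 obtains its hypotheses from a large linear program. Section A.2 gives an efficient booster with $\widetilde O(1/\gamma^2)$ calls for lists of one length per call.

## 3 Hard-core Set Construction

Let $Y=\{0,1\}^\ell$ and $f:\{0,1\}^n\to Y$. Circuits have arbitrary gates of fan-in two and free constants, and size is the number of gates. We call $f$ *$\varepsilon$-hard* for size $g$ if every circuit of size at most $g$ differs from $f$ on at least an $\varepsilon$ fraction of inputs. Constant circuits show that this forces $\varepsilon\le1-1/|Y|$.

A scheme for $f$ is a scheme on the sample $\{(x,f(x))\}$. A circuit receives a list in increasing order, in $K$ slots that each carry an occupancy bit. One further bit signals the open menu. Section A.1 shows that if the tolerances are powers of $1/2$, the classifier of Theorem 2 needs one copy of each of its $T$ hypotheses and

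$$O\Big(\ell\log^2T\cdot\sum_{i=0}^r2^iN_i\Big)\tag{5}$$

additional gates. Below, $c$ is a sufficiently large absolute constant.

**Theorem 3.** *Let $\varepsilon,\gamma\in(0,1)$, and let $f:\{0,1\}^n\to\{0,1\}^\ell$ be $\varepsilon$-hard for size $g$. Put*

$$Q=\frac{c\ln(e/\varepsilon)}{\gamma^2},\qquad g'=\frac gQ-\ell\log^4Q.$$

*There is a scheme for $f$ with guessing error exactly $\varepsilon$, in which each menu is the whole range or has at most $8/\gamma$ labels, such that every circuit $C$ of size at most $g'$ satisfies*

$$\Pr\big[C(x,M)=f(x)\,\big|\,|M|>1\big]\le\mathbb E\Big[\frac1{|M|}\,\Big|\,|M|>1\Big]+\gamma.$$

PROOF: Let $K$ be the power of two in $[4/\gamma,8/\gamma)$, and set every tolerance to $2/K$. Let $\mathcal C$ consist of the functions with circuits of size at most $g'$.

Suppose the assumption of Theorem 2 holds. By (4) and (5), we get a circuit of size $Tg'+O(T\ell\log^4T)$ with error below $\varepsilon$. For large enough $c$ this size is at most $g$, contradicting the hardness of $f$.

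Hence some scheme with guessing error $\varepsilon$ has $\operatorname{adv}(\mathbf p,C)\le2\varepsilon$ for all $C\in\mathcal C$. That is,

$$\mathbb E\Big[\mathbf 1[|M|>1]\Big(\mathbf 1[C(x,M)=f(x)]-\frac1{|M|}\Big)\Big]\le\frac{4\varepsilon}K\le\gamma\varepsilon.$$

Divide by $\Pr[|M|>1]\ge\varepsilon$. □

For $\varepsilon\le1/2$, the theorem contains a hard-core lemma of the familiar form for every range. By (2), we can enlarge the event $|M|>1$, using extra randomness, to have probability exactly $2\varepsilon$. Every circuit of size $g'$ errs within this event with probability at least $\varepsilon-2\varepsilon\gamma$. Conditioning on the event gives a $2\varepsilon$-smooth distribution on which no such circuit computes $f$ with probability above $1/2+\gamma$.

The same calculation gives a converse. Any function with a scheme as in Theorem 3 is $(1-2\gamma)\varepsilon$-hard for size $g'$, so the guessing error is optimal. The lower bounds on the size loss [2, 12, 13] apply already at $\ell=1$.

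The list length is also optimal up to a constant. Let $f$ take random values among $2K$ fixed labels, with $|Y|\ge4K$. For any given $g$ and large $n$, a Chernoff bound and a union bound show that $f$ is $\varepsilon$-hard with $\varepsilon=1-2/(3K)$, with high probability. A scheme with this guessing error and lists of length at most $K$ must use the open menu with probability at least $1/3$. Guessing among the $2K$ labels there, and uniformly on lists, has advantage at least $1/(12K)$. So $K=\Omega(1/\gamma)$ is necessary.

Unequal tolerances give a version for distinguishers. It splits the hardness of any function into a part where the value cannot be found and a part where it cannot be recognized.

**Theorem 4.** *Let $f,\varepsilon,\gamma,g$ be as in Theorem 3, and let $K\ge2$ be any power of two. Put $Q=cK\ln(e/\varepsilon)/\gamma^2$ and $g'=g/Q-K\ell\log^2Q$. There is a scheme for $f$ with guessing error $\varepsilon$ and lists of length at most $K$ such that:*

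*(a) Every circuit $C$ of size at most $g'$ has $\Pr[M\text{ is open and }C(x)=f(x)]\le5\varepsilon/K$.*

*(b) If $z$ is uniform in $M$, every circuit $D$ of size at most $g'$ with output in $\{0,1\}$ has*

$$\Big|\mathbb E\big[\mathbf 1[M\text{ is a list}]\,\big(D(x,M,f(x))-D(x,M,z)\big)\big]\Big|\le\gamma\varepsilon.$$

PROOF: Let $\eta$ be the power of $1/2$ in $(\gamma/4,\gamma/2]$. Put $\varepsilon_0=\varepsilon/2$, and for $i\ge1$ put $\gamma_i=\eta2^{-i}$ and $\varepsilon_i=\varepsilon2^{i-r-2}$. Then

$$T=O\Big(K\ln\frac e\varepsilon+\sum_{i=1}^r\frac{2^i(\ln(e/\varepsilon)+r-i)}{\gamma^2}\Big)=O\Big(\frac{K\ln(e/\varepsilon)}{\gamma^2}\Big),$$

and (5) is $O(TK\ell\log^2T)$.

We use two randomized hypotheses below. Each is a mixture of circuits of size $g'+O(K\ell\log T)$, because once the coins are fixed, its random choices are table lookups on $|M|$. Let $\mathcal C$ be the class of circuits of that size. As in the preceding proof, for large $c$ there is a scheme with guessing error $\varepsilon$ on which every mixture over $\mathcal C$ has $\operatorname{adv}\le2\varepsilon$.

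For (a), run $C$ on the open menu and guess uniformly on lists. This gives

$$\Pr[M\text{ is open and }C(x)=f(x)]\le\frac{4\varepsilon}K+\frac{\Pr[M\text{ is open}]}{|Y|}\le\frac{5\varepsilon}K.$$

The last step uses (2) and the fact that $|Y|\ge2K$ whenever an open menu exists.

For (b), guess uniformly on the open menu. On a list with $2^{i-1}<|M|\le2^i$, draw a uniform label. If $D$ rejects it, then with probability $|M|/2^i$ replace it by a fresh uniform label from $M$. Write $\bar D$ for the average of $D(x,M,\cdot)$ over $M$. The result equals $f(x)$ with probability

$$\frac1{|M|}+\frac{D(x,M,f(x))-\bar D}{2^i}.$$

Since $\gamma_i=\eta2^{-i}$, the expectation in (b) is at most $2\varepsilon\eta\le\gamma\varepsilon$. The same argument applies to $1-D$. □

With $K=2^\ell$ there is no open menu. Then $(x,f(x))$ is indistinguishable from $(x,z)$, and even an unbounded predictor finds $z$ from $x$ with probability at most $1-\varepsilon$. This recovers the characterization of unpredictability by pseudo-average-min-entropy [16]. Theorem 4 allows $K$ to be chosen independently of $\ell$.

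The open menu cannot be dropped if one-way permutations exist. When $f$ is the inverse of such a permutation, a small circuit can recognize $f(x)$ in any short list.

## A The Runoff algorithm

This appendix establishes the guarantee used in Section 2.

**Theorem 1 (restated).** `Runoff` *presents at most $T=\sum_iN_i$ menus, none of them singletons. If the answers satisfy (1) for a label $y$ and some $d\ge0$, its output differs from $y$ with probability at most $(d+\varepsilon)/(\tau-1)$.*

PROOF: Figure 1 defines the algorithm. We write $u_+=\max(u,0)$.

> **Runoff**
>
> Start with $M=Y$. Run stage $0$, then stages $r,r-1,\dots,1$. Skip stage $0$ if $|Y|\le K$, and skip stage $i\ge1$ if $|M|\le2^{i-1}$. Within stage $i$, write $\gamma=\gamma_i$ and $N=N_i$.
>
> **Any stage with $\tau\gamma\ge1$.** Present $M$ once. Output the answer with probability $1/(\tau\gamma)$, and otherwise output a uniform member of $M$. Halt.
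>
> **Stage $0$ with $\tau\gamma<1$.** Present $Y$ a total of $N$ times. Let $M$ be the set of labels named at least $N/K$ times.
>
> **Stage $i\ge1$ with $\tau\gamma<1$.** Put $k=2^i$, $\lambda=\gamma k/16$ and $B=\gamma N/32$. Give each $z\in M$ the score $w_z=0$. For $t=1,\dots,N$:
>
> 1. Present $M$. If the answer lies in $M$, add $1+\lambda$ to its score.
> 2. Subtract $c_t$ from the score of each label in $M$, where $c_t$ is the least multiple of $\gamma/8$ that is at least $\frac{1-\tau\gamma}{|M|}+\frac34\gamma$.
> 3. Remove from $M$ all labels with score below $-B$. If now $|M|\le k/2$, end the stage.
>
> If $|M|>k/2$ after round $N$, hold a lottery. Output each $z\in M$ with probability $(w_z)_+/((\tau-1)\gamma N)$, and a fixed label with the remaining probability. Halt.
>
> **After stage 1.** Output the only member of $M$, or a fixed label if $M$ is empty.

Figure 1: The Runoff algorithm

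Stage $i\ge1$ always starts with $|M|\le2^i$. The claims about the number and size of the presented menus are immediate.

We first check that the lottery is well defined. In each round of stage $i\ge1$ we have $|M|\ge2$ and $|M|>k/2$, so $\frac34|M|\ge1+k/8$. Consider the sum of all scores, including the frozen scores of removed labels. In one round it grows by at most

$$1+\lambda-|M|c_t\le\tau\gamma+\lambda-\tfrac34\gamma|M|\le(\tau-1)\gamma-\frac{\gamma k}{16}.$$

Since $\gamma k\le2$, we have $c_t\le2/k+7\gamma/8\le4/k$ and $B\ge32/(\gamma k)\ge16$. Thus no score falls below $-2B=-\gamma N/16$. There are at most $k$ scores, so after $N$ rounds

$$\sum_z(w_z)_+\le\sum_zw_z+\frac{k\gamma N}{16}\le(\tau-1)\gamma N,$$

as required.

Put $\sigma=\tau-d\le\tau$. The theorem is trivial if $\sigma\le1$, so assume $\sigma>1$. The lower bound (1) can be written as

$$\frac{1-\tau\gamma_M}{|M|}+\gamma_M\sigma.\tag{6}$$

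Let $a=(\sigma-1)/(\tau-1)\in(0,1]$. While the algorithm runs, define its *value* to be $a$ if $y\in M$ and $0$ otherwise. Once it halts, the value is $1$ if the output is $y$ and $0$ otherwise. The value starts at $a$, and the step after stage 1 cannot decrease it.

We show that stage $i$ decreases the expected value by at most $\varepsilon_i/(\tau-1)$. The error probability is then at most

$$1-a+\frac\varepsilon{\tau-1}=\frac{d+\varepsilon}{\tau-1}.$$

It suffices to consider a stage that is not skipped and begins with $y\in M$. We condition on everything before that stage.

If $\tau\gamma\ge1$, then by (6) the stage outputs $y$ with probability at least

$$\frac1{\tau\gamma}\Big(\frac{1-\tau\gamma}{|M|}+\gamma\sigma\Big)+\Big(1-\frac1{\tau\gamma}\Big)\frac1{|M|}=\frac\sigma\tau\ge a,$$

and nothing is lost. Assume from now on that $\tau\gamma<1$.

Let $Z_t$ indicate that the answer in round $t$ is $y$, and let $p_t\ge0$ be the bound (6) for that round. In rounds after $y$ is removed or the stage ends, put $Z_t=p_t=0$. For $\mu>0$ define

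$$R_t(\mu)=\sum_{u\le t}\Big(\frac{p_u}{1+\mu}-Z_u\Big).$$

Because $e^{-\mu}\le1/(1+\mu)$,

$$\mathbb E[e^{-\mu Z_t}\mid\text{past}]\le1-p_t(1-e^{-\mu})\le e^{-\mu p_t/(1+\mu)}.$$

So $e^{\mu R_t(\mu)}$ is a nonnegative supermartingale starting at $1$. The maximal inequality gives

$$\Pr\big[\max_tR_t(\mu)\ge b\big]\le e^{-\mu b}\qquad(b\ge0).\tag{7}$$

We will also use that, for $\Lambda\ge1$,

$$a\,e^{-\sigma\Lambda}\le\frac{(\sigma-1)e^{-(\sigma-1)}e^{-\Lambda}}{\tau-1}\le\frac{e^{-\Lambda}}{2(\tau-1)}.\tag{8}$$

*Stage 0.* Put $\Lambda=N/(6K)\ge\ln(e/\varepsilon_0)$. Here $p_t\ge2\sigma/K$. If $y$ is named fewer than $N/K$ times, then

$$R_N(1/2)\ge\frac{4\sigma N}{3K}-\frac NK\ge\frac{\sigma N}{3K}.$$

By (7) this has probability at most $e^{-\sigma\Lambda}$. By (8) the expected loss is at most $\varepsilon_0/(\tau-1)$.

*Stage $i\ge1$.* Put $\Lambda=\gamma^2kN/1024\ge\ln(e/\varepsilon_i)$. In each round in which $y$ takes part,

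$$p_t-c_t\ge\gamma(\sigma-7/8)\ge\gamma\sigma/8.\tag{9}$$

Value can be lost in two ways.

First, $y$ may be removed. Take $\mu=\gamma k\sigma/32$. Since $c_t\le4/k$, (9) gives $(1+\mu)c_t\le p_t$. If $y$ is removed in round $t$, then

$$R_t(\mu)\ge\sum_{u\le t}\big(c_u-(1+\lambda)Z_u\big)=-w_y>B.$$

By (7) this has probability at most $e^{-\mu B}=e^{-\sigma\Lambda}$. The resulting expected loss is bounded by (8).

Second, $y$ may survive to a lottery and win it with probability less than $a$. Summing (9) over the $N$ rounds and using $1+\lambda\le2$, we get

$$w_y\ge\gamma N(\sigma-7/8)-(1+\lambda)R_N(\lambda)\ge\gamma N(\sigma-1)-2\Big(R_N(\lambda)-\frac{\gamma N}{16}\Big)_+.$$

Integrate the tail bound (7) and use $\lambda\gamma N=64\Lambda$. The expected loss in the lottery is at most

$$\frac{2\,\mathbb E\big(R_N(\lambda)-\gamma N/16\big)_+}{(\tau-1)\gamma N}\le\frac{2e^{-\lambda\gamma N/16}}{(\tau-1)\lambda\gamma N}=\frac{e^{-4\Lambda}}{32\Lambda(\tau-1)}.$$

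The two losses sum to at most $e^{-\Lambda}/(\tau-1)\le\varepsilon_i/(\tau-1)$. □

### A.1 Computing the Runoff

We verify the gate count (5). The coins are uniform real numbers drawn in advance, and each random choice compares one of them with cumulative probabilities, taken in increasing order of labels. Fix the coins and $\tau$. Lay out all $T$ rounds in sequence, with flags that disable updates once a stage has ended or the algorithm has halted.

Batcher's sorting network sorts $N$ strings of $O(\ell)$ bits with $O(N\ell\log^2N)$ gates. In stage 0, sort the answers. Mark the first occurrence of a label if the entry $\lceil N_0/K\rceil-1$ places later is equal to it. Then sort the marked labels to the front. This takes $O(N_0\ell\log^2T)$ gates.

Stage $i\ge1$ keeps $k=2^i\le T$ slots, each holding a label, a survival bit and a score. The scores are integer multiples of $\gamma_i/8$, of magnitude at most $2N_i$. Since $1/\gamma_i\le N_i$, they fit in $O(\log T)$ bits.

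A round sorts the surviving labels to form the menu, compares the answer with each label, and updates the scores. The charge $c_t$ depends only on $|M|$ and is read from a table with $k$ entries, so no arithmetic on $\tau$ is needed. Each round takes $O(k\ell\log^2T)$ gates.

With the coins fixed, the lottery compares $k$ integer prefix sums with a constant. A uniform choice from a list is a table lookup on $|M|$ followed by a selection, and a uniform choice from the open menu is a constant. Each of these fits within the bound for one round. Summing over the stages gives (5).

### A.2 An Efficient Variant

Here the weak learner is of the kind introduced in [3]. It receives a map $x\mapsto M(x)$ whose values all have the same size $k\ge2$, and a distribution on examples with $y\in M(x)$. It returns $h:X\to Y$ that is correct with probability at least $1/k+\gamma$, where $0<\gamma\le1/2$. Removing one label at a time gives an efficient booster, at some cost in smoothness and logarithmic factors.

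**Theorem 5.** *Let $0<\varepsilon<1$ and $J=\min(|Y|,\lfloor2/\gamma\rfloor)$. An efficient algorithm reaches error below $\varepsilon$ on $S$ with $O(\log J\cdot\log(J/\varepsilon)/\gamma^2)$ calls to such a learner, all on $(\varepsilon/J)$-smooth distributions.*

PROOF: We use [10, Theorem 1]. For $0<\delta\le1/2$ and costs $\mathbf m^{(t)}$ in $[0,1]$, multiplicative weights with projection onto a closed convex set $\mathcal P$ of distributions guarantees

$$\sum_t\mathbf m^{(t)}\cdot\mathbf p^{(t)}\le(1+\delta)\sum_t\mathbf m^{(t)}\cdot\mathbf p+\frac{\mathbf{RE}(\mathbf p\,\|\,\mathbf p^{(1)})}\delta\qquad\text{for all }\mathbf p\in\mathcal P,$$

where $\mathbf{RE}$ is relative entropy. Projection onto smooth distributions takes linear time [10, Theorem 4].

In each step, let $S'$ consist of the examples whose label is still on the menu. Let $\mathcal P$ be the $(\varepsilon/J)$-smooth distributions on $S$ that are supported on $S'$. Start from the uniform distribution on $S'$ and make $N$ calls, with costs $\mathbf 1[h_t(x)=y]$. Suppose that at least $\varepsilon|S|/J$ examples of $S'$ each receive at most $v$ correct votes. Comparing with the uniform distribution on those examples gives

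$$(1/k+\gamma)N\le(1+\delta)v+\ln(J/\varepsilon)/\delta.\tag{10}$$

Begin with $M(x)=Y$. If $|Y|>J$, take $\delta=1/2$ and the least $N>8\ln(J/\varepsilon)/\gamma$. Then (10) fails for $v=\gamma N/2$. Keep the $J$ labels with the most votes, which include all those with more than $\gamma N/2$.

Next, for $k=J,\dots,2$, take $\delta=k\gamma/4$ and the least $N>6\ln(J/\varepsilon)/(k\gamma^2)$. Then (10) fails for $v=N/k$. Remove from each menu a label with the fewest votes, which has at most $N/k$.

There are at most $J$ steps, and each loses the true label on fewer than $\varepsilon|S|/J$ examples. So $|S'|\ge\varepsilon|S|/J$ at the start of every step, $\mathcal P$ contains the starting distribution, and the final error is below $\varepsilon$. Summing the values of $N$ gives the stated number of calls. □
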